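\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vd}{w^\delta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SYM}{\mathrm{SYM}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
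\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Existence Threshold for Log-Euclidean Denoising\\ with Metric Double Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine when the log-Euclidean double integral functional of Frischauf, Melching and Scherzer attains its minimum on the fractional Sobolev set $W^{s,p}(\Omega;\SPD)$, $\Omega\subset\R^n$, with no a priori bound on the tensors. The known sufficient condition is $sp>n$. We consider tensors of size at least $2\times2$ and data which, together with their logarithm, are $p$-integrable. We prove that the denoising problem has a minimizer for all such data if and only if either $sp^2>n(p-1)(2-p)$, or equality holds and $p\le\sqrt2$. The condition is also sufficient for inpainting. In the counterexamples, nearly singular tensors in the data make the largest eigenvalue of the reconstruction blow up.
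\end{abstract}

\section{Introduction}

In this paper we study existence of minimizers for a non-local variational model of denoising and inpainting of diffusion tensor images. Such an image is a map from a domain $\Omega\subset\R^n$ into the cone $\SPD$ of symmetric, positive definite $m\times m$ matrices. The cone carries the log-Euclidean metric $d(A,B)=|\Log A-\Log B|$ of \cite{AFPA}, where $|\cdot|$ is the Frobenius norm. Building on \cite{CMS}, Frischauf, Melching and Scherzer \cite{FMS} proposed to reconstruct an image from data $\vd$ by minimizing
\begin{equation}\label{eq:F}
\boxed{\;\F(w):=\int_{\Omega\setminus D}d^p(w(x),\vd(x))\dd x+\alpha\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{n+sp}}\,\rho^l(x-y)\dd(x,y).\;}
\end{equation}
Here $s\in(0,1)$, $p\in(1,\infty)$, $\alpha>0$, $l\in\{0,1\}$, $\rho$ is a mollifier, and $D$ is the inpainting region, which is empty for denoising.

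They proved that $\F$ has a unique minimizer in $W^{s,p}$ under an a priori bound $|\Log w|\le z$. They also sketched a proof that the bound can be dropped if $sp>n$, by embedding $W^{s,p}$ into a H\"older space. This condition is far from the parameters of their experiments, most of which have $n=2$, $p=1.1$ and $s\in\{0.1,0.5\}$. We ask how far it can be relaxed.

The logarithm of a minimizer solves a system of fractional $p$-Laplace type with right-hand side in $L^{p/(p-1)}$. Boundedness and continuity for scalar equations of this type are treated in \cite{DKP,IMS,GL}. Local boundedness and a convex hull property for homogeneous systems are proved in \cite{BDNS}; see also \cite{DGPV} for boundedness in non-local systems. For a right-hand side in $L^{p/(p-1)}$, the usual condition for bounded solutions reads $sp^2>n(p-1)$. However, a minimizer may well have an unbounded logarithm. It suffices to control the largest eigenvalue, and the difficulty is to do so while the smallest one degenerates.

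Suppose that $m\ge2$, and consider all data for which $\vd$ and $\Log\vd$ belong to $L^p$. We show that the denoising problem has a minimizer in $W^{s,p}(\Omega;\SPD)$ for all these data if and only if
\begin{equation}\label{eq:cond}
\boxed{\;sp^2>n(p-1)(2-p),\qquad\text{or}\qquad sp^2=n(p-1)(2-p)\ \text{ and }\ p\le\sqrt2.\;}
\end{equation}
In particular, for $p\ge2$ no condition on $s$ or $n$ is needed, and \eqref{eq:cond} holds for all $p$ at once exactly when $s\ge n/8$. We are not aware of an earlier improvement of the condition $sp>n$, or of an earlier example without a minimizer.

The obstruction is a coupling between the eigenvalues, and it is absent for $m=1$. All entries of $u=\Log w$ are smoothed with the common weight $|u(x)-u(y)|^{p-2}$. If $p<2$ and the smallest eigenvalue of $w$ falls rapidly to zero, this weight becomes small, and the largest eigenvalue is hardly smoothed at all.

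Section~\ref{sec:not} fixes the notation. In Section~\ref{sec:cone} we pass to the logarithmic domain and state the main theorem. Section~\ref{sec:ex} shows that \eqref{eq:cond} is sufficient, and Section~\ref{sec:nonex} contains the counterexamples.

\section{Notation and Setting}\label{sec:not}

The following assumption is in force in the whole paper.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $\Omega\subset\R^n$ is a bounded, connected Lipschitz domain, and $D\subset\Omega$ is measurable with $|\Omega\setminus D|>0$.
\item $p\in(1,\infty)$, $s\in(0,1)$, $\alpha>0$ and $l\in\{0,1\}$.
\item $\rho\in C_c^\infty(\R^n)$ is non-negative and radial with $\rho(0)>0$, and $\rho^0\equiv1$.
\end{enumerate}
\end{assumption}

\begin{definition}[Admissible data]
We call $\vd:\Omega\to\SPD$ \emph{admissible} if both $\vd$ and $f:=\Log\vd$ belong to $L^p(\Omega;\R^{m\times m})$.
\end{definition}

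The first requirement is the one made in \cite{FMS}. The second is implicit there: if it fails on $\Omega\setminus D$, then $\F\equiv\infty$. We write $p'=p/(p-1)$ and
\begin{equation}\label{eq:gamma}
\sigma:=\frac{sp}{n},\qquad \gamma:=\frac np-sp',\qquad\text{so that}\qquad sp-\gamma(2-p)=\frac{sp^2-n(p-1)(2-p)}{p(p-1)}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means comparability up to such constants.

\subsection{Matrix calculus}
The space $\SYM$ of symmetric matrices carries the inner product $A:B=\tr(AB)$. We write $I$ for the identity and $\lmax(A)$ for the largest eigenvalue. Real functions, such as $t_+=\max\{t,0\}$, act on $\SYM$ through the eigenvalues. If $A$ and $B$ have orthonormal eigenvectors $a_i,b_j$ with eigenvalues $\lambda_i,\lambda_j'$, then expansion in the basis $a_ib_j^T$ gives
\begin{equation}\label{eq:spec}
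(\phi_1(A)-\phi_1(B)):(\phi_2(A)-\phi_2(B))=\sum_{i,j}(a_i\cdot b_j)^2\big(\phi_1(\lambda_i)-\phi_1(\lambda_j')\big)\big(\phi_2(\lambda_i)-\phi_2(\lambda_j')\big).
\end{equation}
Hence Lipschitz functions on $\R$ induce Lipschitz maps on $\SYM$. In particular, $\Exp$ is Lipschitz on each of the closed convex sets $\mathcal C_t:=\{A\in\SYM:\lmax(A)\le t\}$. The nearest point projection onto $\mathcal C_t$ is $A\mapsto A-(A-tI)_+$.

\subsection{Fractional Sobolev spaces}
As in \cite{FMS}, $W^{s,p}(\Omega;\SPD)$ consists of those elements of $W^{s,p}(\Omega;\R^{m\times m})$ which take values in $\SPD$ almost everywhere. For a scalar or matrix-valued function $v$ we put
\[
v_{xy}:=v(x)-v(y),\qquad k(x,y):=\frac{\rho^l(x-y)}{|x-y|^{n+sp}},\qquad \mathrm d\nu:=k\dd(x,y),\qquad \Phi(v):=\int_{\Omega\times\Omega}|v_{xy}|^p\dd\nu .
\]
A measurable $v$ with $\Phi(v)<\infty$ lies in $L^p$, as one sees from Fubini's theorem on a finite cover of $\overline\Omega$ by small balls. The Poincar\'e inequality and the norm equivalence in \cite[Lemmas 2.6 and 2.7]{MS} give
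\begin{equation}\label{eq:coerc}
\|v\|_{W^{s,p}}^p\asymp\int_{\Omega\setminus D}|v|^p\dd x+\Phi(v).
\end{equation}
We also need the following version of \cite[Lemma 6.1]{DPV}.

\begin{lemma}\label{lem:kernel}
There are $c>0$ and $\mu_0\in(0,|\Omega|)$ such that, for $0<\mu\le\mu_0$, $x\in\Omega$ and every set $E$ with $|E|\le2\mu$,
\[
\int_{\Omega\setminus E}k(x,y)\dd y\ge c\mu^{-\sigma}.
\]
\end{lemma}

\begin{proof}
For small $r$ we have $|B_r(x)\cap\Omega|\ge c_\Omega r^n$, and $k(x,\cdot)\ge cr^{-n-sp}$ on $B_r(x)$. Choose $r$ with $c_\Omega r^n=3\mu$.
\end{proof}

\section{Metric double integral regularization on the open cone}\label{sec:cone}

The theory of \cite{CMS} requires a closed set of values and therefore does not apply to $\SPD$. As in \cite{FMS} we take logarithms. Then $\F(w)=\G(\Log w)$ with
\[
\G(v):=\int_{\Omega\setminus D}|v-f|^p\dd x+\alpha\Phi(v).
\]
Let $J(A):=|A|^{p-2}A$, and define the operator $\Lop$ by $\langle\Lop v,\phi\rangle:=\int_{\Omega\times\Omega}J(v_{xy}):\phi_{xy}\dd\nu$.

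\begin{lemma}\label{lem:reduce}
Let $\vd$ be admissible. Then $\G$ has a unique minimizer $u\in W^{s,p}(\Omega;\SYM)$. It is characterized by
\begin{equation}\label{eq:EL}
\alpha\langle\Lop u,\phi\rangle=\int_{\Omega\setminus D}J(f-u):\phi\dd x\qquad\text{for all }\phi\in W^{s,p}(\Omega;\SYM),
\end{equation}
and every minimizing sequence of $\G$ converges to $u$ in $L^p$. If $\Exp u\in W^{s,p}$, then $\Exp u$ is the unique minimizer of $\F$ on $W^{s,p}(\Omega;\SPD)$. Otherwise $\F$ has no minimizer on this set, and the $W^{s,p}$-norm tends to infinity along every minimizing sequence.
\end{lemma}

\begin{proof}
By \eqref{eq:coerc} the differentiable functional $\G$ is coercive and strictly convex. Together with the compact embedding into $L^p$, this gives the assertions on $\G$. If $\F(w)<\infty$, then $\Log w\in W^{s,p}$, so $\F(w)\ge\G(u)$, with equality only for $w=\Exp u$. Bounded functions are dense in $W^{s,p}(\Omega;\SYM)$, and their exponentials lie in $W^{s,p}(\Omega;\SPD)$. Thus $\inf\F=\G(u)$. Finally, every subsequence of a minimizing sequence of $\F$ has a further subsequence converging to $\Exp u$ almost everywhere, and Fatou's lemma gives the last claim.
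\end{proof}

We can now formulate the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and consider $\F$ on $W^{s,p}(\Omega;\SPD)$.
\begin{enumerate}
\item[(i)] If $sp^2>n(p-1)(2-p)$, then for all admissible data there is a unique minimizer, and it belongs to $L^\infty$.
\item[(ii)] If $sp^2=n(p-1)(2-p)$ and $p\le\sqrt2$, then for all admissible data there is a unique minimizer, and it belongs to $L^q$ for every $q<\infty$. If moreover $m\ge2$ and $D=\emptyset$, it is unbounded for some admissible data.
\item[(iii)] If \eqref{eq:cond} fails, $m\ge2$ and $D=\emptyset$, then there are admissible data for which no minimizer exists and the $W^{s,p}$-norm tends to infinity along every minimizing sequence.
\end{enumerate}
\end{theorem}

The theorem follows from Lemma~\ref{lem:reduce} and Theorems~\ref{thm:sub}, \ref{thm:super} and~\ref{thm:counter} below. Since $p^2-8(p-1)(2-p)=(3p-4)^2$ and $4/3<\sqrt2$, it has the following consequence.

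\begin{corollary}
Let $m\ge2$, $D=\emptyset$ and $s\in(0,1)$. A minimizer exists for every $p\in(1,\infty)$ and all admissible data if and only if $s\ge n/8$.
\end{corollary}

\section{Existence}\label{sec:ex}

The aim of this section is to bound the largest eigenvalue of the minimizer $u$ of $\G$. We put $h:=\max\{1,\lmax(f)\}$. Admissibility gives $\e^h\in L^p(\Omega)$.

\subsection{The case $p<2$}
We start with an estimate on level sets. The test function is a variant of the shortening operator of \cite{BDNS}.

\begin{lemma}\label{lem:level}
Let $p<2$ and $\tau>0$, and let $\mathcal C\subset\SYM$ be non-empty, closed and convex, with nearest point projection $\mathrm P$. Put $\psi:=\dist(u,\mathcal C)$, and $\hat u:=(u-\mathrm Pu)/\psi$ on $\{\psi>0\}$. Then
\[
2\alpha\int_{\{\psi\ge\tau\}\times\{\psi=0\}}|u_{xy}|^{p-2}\psi(x)\dd\nu\le\int_{\{\psi>0\}}\big((f-u):\hat u\big)_+^{p-1}\dd x .
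\]
\end{lemma}

\begin{proof}
Let $H(t):=\int_0^t\min\{r,\tau\}\dd r$. The function $H(\dist(\cdot,\mathcal C))$ is convex. Its gradient is Lipschitz, being $\mathrm{id}-\mathrm P$ followed by the projection onto the ball of radius $\tau$. We test \eqref{eq:EL} with this gradient evaluated at $u$, that is, with $\phi=\min\{\psi,\tau\}\hat u$. By convexity $u_{xy}:\phi_{xy}\ge0$ for all $x,y$. If $\psi(x)\ge\tau$ and $\psi(y)=0$, then
\[
u_{xy}:\phi_{xy}=\tau\psi(x)+\tau\,(\mathrm Pu(x)-u(y)):\hat u(x)\ge\tau\psi(x).
\]
On the right-hand side, $p<2$ and $|\hat u|=1$ give $J(f-u):\phi\le\tau((f-u):\hat u)_+^{p-1}$. It remains to use the symmetry in $x,y$ and to divide by $\tau$.
\end{proof}

We denote by $g^*$ the decreasing rearrangement of a function $g\ge0$. It satisfies $|\{g>g^*(\mu)\}|\le\mu\le|\{g\ge g^*(\mu)\}|$. Put
\[
v:=\lmax(u)_+,\qquad \mu_j:=2^{-j}\mu_0,\qquad U_j:=|u|^*(\mu_j),\qquad V_j:=v^*(\mu_j).
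\]
The next lemma controls the growth of $|u|$, and then the growth of $v$ in terms of it.

\begin{lemma}\label{lem:growth}
Let $p<2$.
\begin{enumerate}
\item[(i)] If $\theta>0$ and $\theta\ge\gamma/n$, then $(\mu_j^\theta U_j)_j\in\ell^p$.
\item[(ii)] With $d_j:=\mu_j^\sigma U_{j+2}^{2-p}$ we have $V_{j+1}-V_j\le Cd_j(j+1)^{p-1}$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g:=|f-u|^{p-1}\in L^{p'}$ and
\[
b_j:=\mu_j^{1/p}\Big(\frac1{\mu_j}\int_0^{\mu_j}g^*\Big)^{1/(p-1)}.
\]
Hardy's inequality gives $\sum_jb_j^p\le C\|g\|_{L^{p'}}^{p'}$. Fix $\ve>0$ with $1+\ve<2^\theta$, and suppose that $\tau:=U_{j+1}-U_j>\ve U_j$. We apply Lemma~\ref{lem:level} with $\mathcal C=\{|A|\le U_j\}$. On the domain of integration $|u_{xy}|\le\psi(x)+2U_j\le(1+2/\ve)\psi(x)$, so the integrand is at least $c\tau^{p-1}$. Since $|\{\psi\ge\tau\}|\ge\mu_{j+1}$ and $|\{\psi>0\}|\le\mu_j$, Lemma~\ref{lem:kernel} yields
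\[
c\tau^{p-1}\mu_j^{1-\sigma}\le\int_0^{\mu_j}g^*,\qquad\text{that is,}\qquad \tau\le C\mu_j^{-\gamma/n}b_j .
\]
Whether or not $\tau>\ve U_j$, we therefore have $\mu_{j+1}^\theta U_{j+1}\le2^{-\theta}(1+\ve)\mu_j^\theta U_j+Cb_j$. The claim follows from Young's inequality for convolutions.

(ii) Suppose that $\tau:=V_{j+1}-V_j>0$. We apply Lemma~\ref{lem:level} with $\mathcal C=\mathcal C_{V_j}$. Then $\psi\ge v-V_j$ and $\{\psi>0\}=\{v>V_j\}$. On the left-hand side we keep only the pairs with
\[
v(x)\ge V_{j+1},\quad |u(x)|\le U_{j+2},\qquad v(y)\le V_j,\quad |u(y)|\le U_{j+2}.
\]
These $x$ form a set of measure at least $\mu_{j+1}-\mu_{j+2}=\mu_j/4$. The excluded $y$ form a set of measure at most $2\mu_j$. By Lemma~\ref{lem:kernel} the left-hand side is at least $c\tau U_{j+2}^{p-2}\mu_j^{1-\sigma}$.

The matrix $\hat u=(u-V_jI)_+/\psi$ is positive semidefinite and $u:\hat u\ge0$. Hence $(f-u):\hat u\le h\tr\hat u\le\sqrt m\,h$. From $\e^h\in L^p$ we get $h^*(\mu)\le C+\frac1p\log\frac1\mu$. So the right-hand side is at most $C\mu_j(j+1)^{p-1}$.
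\end{proof}

Summing the increments gives existence for $p<2$.

\begin{theorem}\label{thm:sub}
Let $p<2$, let $\vd$ be admissible and let \eqref{eq:cond} hold. Then $\Exp u\in W^{s,p}\cap L^q$ for all $q<\infty$. If $sp^2>n(p-1)(2-p)$, then $\Exp u\in L^\infty$.
\end{theorem}

\begin{proof}
\textbf{Case 1:} $sp^2>n(p-1)(2-p)$. By \eqref{eq:gamma} there is $\theta$ with $\max\{0,\gamma/n\}<\theta<\sigma/(2-p)$. By Lemma~\ref{lem:growth}~(i) the sequence $d_j$ decays geometrically, and by (ii) the sequence $V_j$ is bounded. Thus $u$ takes its values in some $\mathcal C_t$, where $\Exp$ is bounded and Lipschitz.

\textbf{Case 2:} $sp^2=n(p-1)(2-p)$ and $p\le\sqrt2$. We take $\theta=\gamma/n=\sigma/(2-p)$ and find $(d_j)\in\ell^{p/(2-p)}$. For $i>i_0$, H\"older's inequality gives
\[
V_i\le V_{i_0}+C\,\|(d_j)_{j\ge i_0}\|_{\ell^{p/(2-p)}}\;i^{\,p+1-2/p}.
\]
The exponent of $i$ is at most $1$, because $p^2\le2$. Since $i_0$ is arbitrary, $V_i=o(i)$. Hence, for every $q<\infty$,
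\[
\int_\Omega\e^{qv}\dd x\le|\Omega|\e^{qV_0}+\sum_j\mu_j\e^{qV_{j+1}}<\infty .
\]
To bound the semi-norm, let $\phi(t):=\e^{\min\{t,T\}}$ and $w_T:=\phi(u)$. For $t>t'$ the Cauchy--Schwarz inequality gives
\[
(\phi(t)-\phi(t'))^2\le(t-t')\int_{t'}^t(\phi')^2=\tfrac12(t-t')(\phi^2(t)-\phi^2(t')).
\]
We test \eqref{eq:EL} with $w_T^2$ and use \eqref{eq:spec}:
\[
2\alpha\int_{\{u_{xy}\ne0\}}|u_{xy}|^{p-2}|(w_T)_{xy}|^2\dd\nu\le\sqrt m\,\|f-u\|_{L^p}^{p-1}\|\e^{2v}\|_{L^p}.
\]
By H\"older's inequality, $\Phi(w_T)$ is at most the integral on the left to the power $p/2$, times $\Phi(u)^{1-p/2}$. This bound does not depend on $T$. Fatou's lemma gives $\Phi(\Exp u)<\infty$.
\end{proof}

\subsection{The case $p\ge2$}
Now the weight $|f-u|^{p-2}$ in the fidelity term is unbounded. We control it by testing with multiples of $I$ and by using the long-range part of the double integral.

\begin{theorem}\label{thm:super}
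Let $p\ge2$ and let $\vd$ be admissible. Then $\lmax(u)$ is essentially bounded from above, and $\Exp u\in W^{s,p}\cap L^\infty$.
\end{theorem}

\begin{proof}
For $T\ge0$ let $f_T$ be the projection of $f$ onto $\mathcal C_T$, and let $u_T$ be the minimizer for the data $f_T$. Projecting $u_T$ onto $\mathcal C_T$ does not increase its energy, so $u_T\in\mathcal C_T$ almost everywhere; this is the convex hull argument, cf.~\cite{BDNS}. We have $|f_T|\le|f|$, $\lmax(f_T)\le h$ and $f_T\to f$ in $L^p$. Therefore $(u_T)$ is bounded in $W^{s,p}$ and is a minimizing sequence of $\G$ as $T\to\infty$, so it converges to $u$ in $L^p$.

It thus suffices to assume that $V:=\esssup\lmax(u)$ is finite, and to bound $V$ in terms of upper bounds for the $L^p$-norms of $f$, $u$ and $\e^h$. All constants below are independent of $V$, and we may assume $V\ge3$. For $0\le t\le V$ put
\[
\psi_t:=|(u-tI)_+|,\qquad \E(\psi):=\int_{\Omega\times\Omega}|u_{xy}|^{p-2}\psi_{xy}^2\dd\nu,\qquad X(t):=|\{\psi_t>0\}|+\E(\psi_t),
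\]
and $W:=\chi_{\Omega\setminus D}|f-u|^{p-2}$. Note that $\psi_t\le\sqrt m\,V$. Also $\Phi(\psi_t)\le\E(\psi_t)$, because $|(\psi_t)_{xy}|\le|u_{xy}|$. So Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:FK}
\int_\Omega\psi_t^p\dd x\le C\,|\{\psi_t>0\}|^\sigma\,\E(\psi_t)\qquad\text{if }|\{\psi_t>0\}|\le\mu_0 .
\end{equation}
Testing \eqref{eq:EL} with $(u-tI)_+$ and using \eqref{eq:spec}, we obtain
\begin{equation}\label{eq:cacc}
\alpha\E(\psi_t)\le\sqrt m\int_\Omega W(h-t)_+\psi_t\dd x .
\end{equation}
In the first two steps we write $\psi=\psi_t$ and $X=X(t)$.

\textbf{Step 1: the fidelity weight.} The function $Y:=2mV-\tr u$ satisfies $\max\{V,|u|\}\le Y\le C(V+|u|)$. We test \eqref{eq:EL} with $-(\psi^2/Y)I$ and use the discrete Picone inequality $Y_{xy}(\psi^2/Y)_{xy}\le\psi_{xy}^2$ (see \cite{BF}). This gives
\[
\int_\Omega W\,\frac{\tr(u-f)}{Y}\,\psi^2\dd x\le\alpha\E(\psi).
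\]
Every $B\in\SYM$ satisfies $|B|\le-\tr B+2m\lmax(B)_+$, and $\lmax(f-u)\le h+|u|\le2hY$. Hence $\tr(u-f)\ge|f-u|-4mhY$. Let $K\ge1$. Distinguishing whether $|f-u|\ge(K+4m)hY$ or not, we see that
\[
KWh\le W\Big(\frac{|f-u|}{Y}-4mh\Big)+\big((K+4m)h\big)^{p-1}Y^{p-2}.
\]
Consequently
\begin{equation}\label{eq:picone}
\int_\Omega Wh\psi^2\dd x\le\frac\alpha K\,\E(\psi)+CK^{p-2}\int_\Omega h^{p-1}Y^{p-2}\psi^2\dd x .
\end{equation}

\textbf{Step 2: long-range interactions.} Let $0<X\le X_*$, where $X_*\le1$ is a sufficiently small constant. By \eqref{eq:FK} and H\"older's inequality,
\begin{equation}\label{eq:L2}
\int_\Omega\psi^2\dd x\le CX^{1+2\sigma/p}.
\end{equation}
Put $\ve:=\min\{\sigma,1\}/p^2$ and $\beta:=\ve p\sigma/2$. The set $E:=\{\psi>0\}\cup\{|u|>X^{-\ve}\}$ has measure at most $CX^{\ve p}$. If $|u(x)|\ge2X^{-\ve}$ and $y\notin E$, then $|u_{xy}|\ge|u(x)|/2$ and $\psi_{xy}=\psi(x)$. Lemma~\ref{lem:kernel} therefore gives
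\[
\int_{\{|u|\ge2X^{-\ve}\}}|u|^{p-2}\psi^2\dd x\le CX^{2\beta}\E(\psi)\le CX^{1+2\beta}.
\]
We combine this with \eqref{eq:L2} and with $2\sigma/p-\ve(p-2)\ge\sigma/p\ge2\beta$:
\[
\int_\Omega Y^{p-2}\psi^2\dd x\le C(V+X^{-\ve})^{p-2}X^{1+2\sigma/p}+CX^{1+2\beta}\le CV^pX^{1+2\beta}.
\]
Moreover $\int h^qY^{p-2}\psi^2\dd x\le C_qV^p$ for every $q<\infty$, since $h$ has finite moments of all orders. H\"older's inequality between these two bounds yields $\int h^{p-1}Y^{p-2}\psi^2\dd x\le CV^pX^{1+\beta}$. With $\beta_1:=\beta/(p-1)$ and $K:=X^{-\beta_1}$, estimate \eqref{eq:picone} becomes
\begin{equation}\label{eq:gain}
\int_\Omega Wh\psi^2\dd x\le CV^pX^{1+\beta_1}.
\end{equation}

\textbf{Step 3: De Giorgi iteration.} Let $0<\tau\le1$ and $t+\tau\le V$. On $\{\psi_{t+\tau}>0\}$ we have $\psi_t\ge\tau$ and $\psi_{t+\tau}\le\psi_t^2/\tau$. So \eqref{eq:cacc}, \eqref{eq:L2} and \eqref{eq:gain} imply
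\begin{equation}\label{eq:iter}
X(t+\tau)\le CV^p\tau^{-2}X(t)^{1+\beta_1}\qquad\text{if }X(t)\le X_* .
\end{equation}
Since $(h-t)_+\le\e^{h-t}$ and $\int W\e^h\dd x\le C$, estimate \eqref{eq:cacc} also gives $\E(\psi_t)\le CV\e^{-t}$. If $V$ is large, Chebyshev's inequality shows that \eqref{eq:FK} applies with $t=V-3$. It follows that $X(V-2)\le CV\e^{-V}$.

Put $X_i:=X(V-1-2^{-i})$. Then \eqref{eq:iter} reads $X_{i+1}\le CV^p4^iX_i^{1+\beta_1}$. If $V$ exceeds a constant, then $X_0\le X_*$ and $CV^pX_0^{\beta_1}\le4^{-1/\beta_1}$, and induction gives $X_i\le4^{-i/\beta_1}X_0$. Hence $\lmax(u)\le V-1$ almost everywhere, which contradicts the definition of $V$. So $V$ is bounded.
\end{proof}

\begin{remark}
Two further situations give existence for all $s$ and $p$. If the admissible data $\vd$ are bounded, the convex hull argument bounds $\lmax(u)$ from above. If $m=1$ and $p<2$, then for $\mathcal C=\mathcal C_{V_j}$ the integrand in Lemma~\ref{lem:level} can be replaced by $u_{xy}^{p-1}\ge\tau^{p-1}$. This gives the summable bound $V_{j+1}-V_j\le C\mu_j^{\sigma/(p-1)}(j+1)$.
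\end{remark}

\section{Non-existence}\label{sec:nonex}

In this section $m\ge2$, $D=\emptyset$ and $sp^2\le n(p-1)(2-p)$. Then $p<2$, and by \eqref{eq:gamma}
\begin{equation}\label{eq:exponents}
\gamma(2-p)\ge sp,\qquad 0<\gamma<\frac np-s,\qquad \gamma(p-1)+sp=\frac n{p'}<n .
\end{equation}
We may assume that $B_{2R_0}\subset\Omega$ for some $R_0\in(0,1)$, where $B_r:=B_r(0)$.

We prescribe $u$ and read off the data from \eqref{eq:EL} as $f=u+J^{-1}(\alpha\Lop u)$. To keep $\lmax(f)$ small, we arrange that at each point near the origin $\Lop u$ is either small or negative semidefinite. For this purpose $u$ is the composition of a curve in $\SYM$ with a scalar function $\zeta$, which satisfies $\Lop\zeta=0$ near the origin except on a sparse family of balls.

\subsection{A scalar problem}
An equation or inequality for $\Lop v$ in an open set $\Omega'\Subset\Omega$ is understood weakly, with non-negative test functions in $W^{s,p}$ that vanish outside $\Omega'$. Let $\Lop_0$ be defined like $\Lop$, but with the kernel $k_0(x,y):=\rho^l(0)|x-y|^{-n-sp}$ on $\R^n\times\R^n$. It is a multiple of the fractional $p$-Laplacian. Both operators obey the comparison principle: if $\Lop v_1\le\Lop v_2$ in $\Omega'$ and $v_1\le v_2$ outside $\Omega'$, then $v_1\le v_2$. This follows by testing with $(v_1-v_2)_+$, cf.~\cite[Proposition 2.10]{IMS}.

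Extend $k$ by zero outside $\Omega\times\Omega$. Since $\nabla\rho(0)=0$, for $x\in B_{R_0}$ we have
\[
|k(x,y)-k_0(x,y)|\le C\min\{1,|x-y|^2\}\,|x-y|^{-n-sp}.
\]
As $sp<2$, the right-hand side is integrable in $y$ and is at most $C|x-y|^{-n}$. Let $\gamma_1\in\{0,\gamma\}$, and let $v\in W^{s,p}_{\mathrm{loc}}(\R^n)$ satisfy $|v(y)|\le|y|^{-\gamma_1}$. Splitting the integral at $|y|=|x|/2$ gives
\begin{equation}\label{eq:pert}
|\Lop v-\Lop_0v|(x)=2\Big|\int_{\R^n}J(v_{xy})(k-k_0)\dd y\Big|\le C|x|^{-\gamma_1(p-1)}\qquad\text{in }B_{R_0}.
\end{equation}
We use the following regularity result of Garain and Lindgren, stated here for locally bounded right-hand sides.

\begin{theorem}[{\cite[Theorem 1.2]{GL}}]\label{thm:GL}
Let $1<p<2$ and $0<\beta<\min\{1,sp'\}$. Let $v\in W^{s,p}(\R^n)$ solve $\Lop_0v=g$ in a bounded open set $\Omega'$, with $g\in L^\infty_{\mathrm{loc}}(\Omega')$. Then $v\in C^\beta_{\mathrm{loc}}(\Omega')$, and for $B_{4r}(x)\Subset\Omega'$
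\[
r^\beta[v]_{C^\beta(B_{r/8}(x))}\le C\|v\|_{L^\infty(B_{2r}(x))}+C\Big(r^{sp}\int_{|y-x|>2r}\frac{|v(y)|^{p-1}}{|x-y|^{n+sp}}\dd y+r^{sp}\|g\|_{L^\infty(B_{2r}(x))}\Big)^{\frac1{p-1}}.
\]
\end{theorem}

The next lemma provides an upper barrier. The computation follows the treatment of power functions in \cite{FS}.

\begin{lemma}\label{lem:power}
The function $Z(x):=|x|^{-\gamma}$ satisfies $\Lop_0Z\ge c|x|^{-n/p'}$ in every ball. Moreover, $\Lop Z\ge c|x|^{-n/p'}$ in $B_R$ for some $R\le R_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:exponents}, $Z\in W^{s,p}_{\mathrm{loc}}(\R^n)$. For $q\in(0,1)$ we remove the symmetric set $\{q\le|y|/|x|\le1/q\}$ from the double integral defining $\Lop_0Z$. The remaining part acts as the function $c_q|x|^{-n/p'}$, by homogeneity. We substitute $y\mapsto y/|y|^2$ in the outer region and obtain, with a unit vector $e_1$,
\[
c_q=2\int_{|y|<q}(1-|y|^\gamma)^{p-1}\big(|y|^{sp-n}-|y|^{-\gamma(p-1)}\big)k_0(e_1,y)\dd y .
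\]
By \eqref{eq:exponents} this is positive and increasing in $q$. Letting $q\to1$ proves the first claim. The second follows from \eqref{eq:pert}, because $\gamma(p-1)<n/p'$.
\end{proof}

Fix $b>1/p$ and put
\[
L(r):=\log\frac1r,\qquad a(r):=r^{-\gamma}L(r)^{-b}.
\]
We decrease $R$ so that $L(R)\ge\max\{1,b/\gamma\}$. Then $0\le-ra'(r)/a(r)\le\gamma$ on $(0,R]$. For $N>3/R$ and $j\ge1$ let
\[
r_j:=N^{-j},\qquad a_j:=a(r_j),\qquad O_j:=B_{r_j}(2r_je_1),\qquad O:=\bigcup_jO_j .
\]
The source term
\[
S(x):=a(|x|)^{p-1}|x|^{-sp}\chi_O(x)=|x|^{-n/p'}L(|x|)^{-b(p-1)}\chi_O(x)
\]
belongs to $L^{p'}$, because $bp>1$. Let $\zeta$ minimize $\frac1p\Phi(v)-\int Sv\dd x$ among all $v\in W^{s,p}(\Omega)$ that vanish outside $B_R$, and extend it by zero to $\R^n$. Then $\Lop\zeta=S$ in $B_R$, and $\zeta\ge0$ by comparison.

\begin{lemma}\label{lem:zeta}
There are $\beta>s$ and constants $0<c_1\le C_1$, independent of $N$, with the following properties.
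\begin{enumerate}
\item[(i)] $\zeta(x)\le C_1a(|x|)$ in $B_R$.
\item[(ii)] $\zeta\ge c_1a_j$ in $B_{3r_j}$ for all large $j$.
\item[(iii)] $|\zeta_{xy}|\le Ca(|x|)\,(|x-y|/|x|)^\beta$ if $0<|x|\le R/2$ and $|x-y|<|x|/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:power} and comparison in $B_R$ give $\zeta\le CZ$. Let $r\le R^2$. In $B_{\sqrt r}$ we have $L(|x|)\ge L(r)/2$, and outside this ball $\zeta\le Cr^{-\gamma/2}$. A second comparison, in $B_{\sqrt r}$, gives $\zeta\le CL(r)^{-b}Z+Cr^{-\gamma/2}$. This proves (i) for $r/2\le|x|\le r$. For $|x|\ge R^2$ the first bound suffices.

(ii) Let $\eta\ge0$ solve $\Lop_0\eta=1$ in $B_1$, with $\eta=0$ outside $B_1$. It is bounded, by comparison with $CZ(\cdot-2e_1)$. It is continuous in $B_1$ by Theorem~\ref{thm:GL}, so $\eta\ge c$ on some ball. For a small constant $c_0$, estimate \eqref{eq:pert} gives
\[
\Lop\big(c_0a_j\,\eta(\cdot/r_j-2e_1)\big)\le(c_0a_j)^{p-1}(r_j^{-sp}+C)\le S\qquad\text{in }O_j .
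\]
By comparison, $\zeta\ge ca_j$ on $r_jB'$ for a fixed ball $B'\subset B_3$.

We spread this bound by adding a distant bump to a barrier, a device used in \cite{IMS}. Let $\tilde\eta$ be a translated and dilated copy of $\eta$ with $\tilde\eta\ge c$ on $B_3$. It vanishes outside a ball $B''$, in which $\Lop_0\tilde\eta$ is constant. Take $0\le\eta_1\in C_c^\infty(B')$ with $\eta_1\ne0$, and put $\eta_2:=\ve\tilde\eta+\eta_1$. In $B''\setminus\overline{B'}$ we have
\[
\Lop_0\eta_2=\ve^{p-1}\Lop_0\tilde\eta+2\int_{\operatorname{supp}\eta_1}\big(J(\ve\tilde\eta_{xy}-\eta_1(y))-J(\ve\tilde\eta_{xy})\big)k_0\dd y .
\]
As $\ve\to0$ this converges uniformly to $-2\int\eta_1^{p-1}k_0\dd y$. We fix $\ve$ such that $\Lop_0\eta_2\le-c$ in this set. For large $j$, estimate \eqref{eq:pert} gives $\Lop(\eta_2(\cdot/r_j))\le-cr_j^{-sp}+C\le0$ in $r_j(B''\setminus\overline{B'})$. Outside the latter set $ca_j\eta_2(\cdot/r_j)\le\zeta$, if $c$ is small. The comparison principle yields (ii).

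(iii) Let $r=|x|$. By (i) and \eqref{eq:pert}, $|\Lop_0\zeta|\le Ca(r)^{p-1}r^{-sp}$ in $B_{r/2}(x)$, and
\begin{equation}\label{eq:tail}
\zeta(y)\le Ca(r)\max\{1,r/|y|\}^\gamma\qquad\text{for all }y\ne0 .
\end{equation}
Since $\gamma(p-1)<n$, the claim follows from Theorem~\ref{thm:GL}, applied with radius $r/8$ and any $\beta$ between $s$ and $\min\{1,sp'\}$.
\end{proof}

From now on $N$ is fixed so large that $c_12^{-b}N^\gamma>5C_1$, and constants may depend on $N$. Then
\begin{equation}\label{eq:gap}
c_1a_{j+1}>5C_1a_j,\qquad \zeta(O_j)\subset[c_1a_j,C_1a_j]\qquad\text{for large }j .
\end{equation}
Thus there are gaps between the ranges of $\zeta$ on consecutive balls. Lemma~\ref{lem:zeta} also shows that $1+\zeta(y)\asymp a(\min\{|y|,R\})$ in $\Omega\setminus\{0\}$.

Put $\omega(t,t'):=\big|\log\frac{1+t}{1+t'}\big|$. We claim that
\begin{equation}\label{eq:I}
\int_\Omega|\zeta_{xy}|^{p-1}\,\omega(\zeta(x),\zeta(y))\,k(x,y)\dd y\le Ca(r)^{p-1}r^{-sp}\qquad\text{for }0<r=|x|\le R/2 .
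\end{equation}
For $|x-y|<r/64$ we have $\omega\le C|\zeta_{xy}|/a(r)$, and this part is bounded by Lemma~\ref{lem:zeta}~(iii), as $\beta>s$. For the other $y$ we have $\omega\le C(1+|\log(|y|/r)|)$, and this part is bounded by \eqref{eq:tail} and the substitution $y\mapsto ry$.

\subsection{The tensor field}
Let $\kappa\in(0,1]$ and $\Lambda>0$. Fix $0\le\vartheta\in C_c^\infty((C_1,5C_1))$ with $\vartheta=1$ on $[2C_1,4C_1]$, and fix $t_0\ge2$ with $\zeta\le t_0$ outside $B_{R/4}$. Choose smooth functions $\varphi_0,\varphi_1\ge0$ on $[0,\infty)$ which vanish on $[0,t_0+2]$ and satisfy
\[
\varphi_0(t)=\Lambda(\log t)^\kappa,\qquad \varphi_1(t)=\sum_{j:\,a_j>1}(\log a_j)^{\kappa-1}\vartheta(t/a_j)\qquad\text{for large }t .
\]
With a constant $K\ge1$ to be chosen, we define
\[
\varphi:=\varphi_0+K\varphi_1,\qquad \xi(t):=\int_0^t\min\{1,(\tau-t_0)_+\}^{1/(p-1)}\dd\tau,
\]
\begin{equation}\label{eq:u}
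\boxed{\;\Gamma(t):=\diag(\varphi(t),-\xi(t),0,\dots,0),\qquad u:=\Gamma(\zeta).\;}
\end{equation}
The curve $\Gamma$ is Lipschitz, so $u\in W^{s,p}(\Omega;\SYM)$. The bumps of $\varphi_1$ lie in the gaps from \eqref{eq:gap}. They serve to make the first entry of $\Lop u$ negative on the balls $O_j$. Off these balls, the size of $\Lop u$ is controlled by
\begin{equation}\label{eq:M}
M(r):=L(r)^{\kappa-1}a(r)^{p-2}r^{-sp}=r^{\gamma(2-p)-sp}\,L(r)^{\kappa-1+b(2-p)} .
\end{equation}

\begin{lemma}\label{lem:g}
If $K$ is large enough, there is a diagonal field $g\in L^{p'}(\Omega;\SYM)$ with $\langle\Lop u,\phi\rangle=\int_\Omega g:\phi\dd x$ for all $\phi\in W^{s,p}(\Omega;\SYM)$. It is bounded outside each neighborhood of the origin. For small $|x|$ it satisfies
\[
|g(x)|\le CM(|x|)\quad\text{if }x\notin O,\qquad \lmax(g(x))\le0\quad\text{if }x\in O .
\]
\end{lemma}

\begin{proof}
Constants that depend on $K$ are written $C_K$. For $t\ne t'$ put
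\[
P:=\frac{\varphi(t)-\varphi(t')}{t-t'},\qquad Q:=\frac{\xi(t)-\xi(t')}{t-t'},\qquad \Theta(t,t'):=J(\diag(P,-Q,0,\dots,0)),
\]
and let $\Theta(t,t):=\Theta(t):=J(\Gamma'(t))$. Then $J(u_{xy})=J(\zeta_{xy})\,\Theta(\zeta(x),\zeta(y))$.

\textbf{Step 1: a chain rule.} We first check that
\begin{equation}\label{eq:Lip}
|\Theta(t,t')-\Theta(t)|\le C_K\min\{1,|t-t'|\}.
\end{equation}
Since $\Theta$ is bounded, we may assume $|t-t'|\le1$. If $t,t'\le t_0+2$, then $P=0$, and $Q^{p-1}$ lies between the values of the Lipschitz function $(\xi')^{p-1}$ at $t$ and $t'$. Otherwise $t,t'\ge t_0+1$. Then $Q=1$, and \eqref{eq:Lip} holds because $\varphi''$ is bounded and $J$ is smooth away from $0$.

In particular $t\mapsto\Theta(t)$ is bounded and Lipschitz, with $\Theta(0)=0$. For bounded $\phi\in W^{s,p}(\Omega;\SYM)$ we may therefore test $\Lop\zeta=S$ with $\Theta(\zeta):\phi$. Subtracting the result from $\langle\Lop u,\phi\rangle$ and using the symmetry in $x,y$, we find $\langle\Lop u,\phi\rangle=\int g:\phi\dd x$ with
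\[
g:=\Theta(\zeta)S+\mathcal R,\qquad \mathcal R(x):=2\int_\Omega J(\zeta_{xy})\big(\Theta(\zeta(x),\zeta(y))-\Theta(\zeta(x))\big)k(x,y)\dd y .
\]
All integrals converge absolutely, by \eqref{eq:Lip} and $\Phi(\zeta)<\infty$. For each $r>0$ the function $\mathcal R$ is bounded on $\{r\le|x|\le R/2\}$, by \eqref{eq:Lip}, \eqref{eq:tail} and Lemma~\ref{lem:zeta}~(iii). For $|x|>R/2$ only $y\in B_{R/4}$ contribute, so $\mathcal R$ is bounded there as well.

\textbf{Step 2: size near the origin.} Let $\ell(t):=(\log t)^{\kappa-1}/t$, which is decreasing for $t>1$. For $t\ge2$ and $i=0,1$ we have $|\varphi_i'(t)|+t|\varphi_i''(t)|\le C\ell(t)$. We claim that, for large $t$ and all $t'\ge0$,
\begin{equation}\label{eq:PQ}
|P-\varphi'(t)|+|Q-1|\le C_K\,\ell(t)\,\omega(t,t').
\end{equation}
For $t/2\le t'\le2t$ we have $Q=1$ and use Taylor's formula. For $t'\ge2t$ we have $Q=1$, $|P|\le C_K\ell(t)$ and $\omega\ge c$. For $t'\le t/2$ again $\omega\ge c$, and with $t'':=\max\{t',1\}$
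\[
|\varphi(t)-\varphi(t')|\le C_K\big((\log t)^\kappa-(\log t'')^\kappa\big)\le C_K(\log t)^{\kappa-1}\log\frac t{t''}\le C_K\,t\,\ell(t)\,\omega .
\]
In this range $Q\ne1$ only if $t'<t_0+1$. Then $\omega\ge c\log t$ and $|Q-1|\le C/t\le C\ell(t)\omega$. This proves \eqref{eq:PQ}. The same bounds show that $(P,Q)\to(0,1)$ as $t\to\infty$, uniformly in $t'$.

The map $J$ is smooth near $\diag(0,-1,0,\dots,0)$. The first entry of $\Theta$ is $(P^2+Q^2)^{(p-2)/2}P$, which has gradient $(1,0)$ at $(P,Q)=(0,1)$. Hence
\begin{equation}\label{eq:Theta}
|\Theta(t,t')-\Theta(t)|\le C_K\ell(t)\omega,\qquad \Theta_{11}(t,t')-\Theta_{11}(t)=P-\varphi'(t)+o(1)\,\ell(t)\omega,
\end{equation}
where $o(1)\to0$ as $t\to\infty$, uniformly in $t'$, for fixed $K$. For small $r=|x|$ we have $\ell(\zeta(x))\asymp L(r)^{\kappa-1}/a(r)$. So \eqref{eq:I} and \eqref{eq:Theta} give $|\mathcal R(x)|\le C_KM(r)$. This is the assertion for $x\notin O$. It also shows that $|g|\le C_Ka(r)^{p-1}r^{-sp}$ near the origin. Thus $g\in L^{p'}$, and the identity of Step~1 extends to all $\phi$ by density.

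\textbf{Step 3: sign on the balls.} Let $x\in O_j$ with $j$ large, and let $t=\zeta(x)$. By \eqref{eq:gap}, $\varphi_1(t)=\varphi_1'(t)=0$. Estimate \eqref{eq:PQ} holds for $\varphi_0$ in place of $\varphi$ with a constant independent of $K$. Therefore
\[
J(t-t')\,(P-\varphi'(t))\le C|t-t'|^{p-1}\ell(t)\,\omega-K|t-t'|^{p-2}\varphi_1(t').
\]
Also $\Theta_{11}(t)S(x)\le\varphi_0'(t)S(x)\le CM(r_j)$. With \eqref{eq:I} and \eqref{eq:Theta} we arrive at
\[
g_{11}(x)\le(C+o(1))M(r_j)-2K\int_\Omega|\zeta_{xy}|^{p-2}\varphi_1(\zeta(y))\,k(x,y)\dd y .
\]
We have $\zeta(r_je_1)\le C_1a_j$ and $\zeta(r_{j+1}e_1)>5C_1a_j$. By continuity $\zeta=3C_1a_j$ at some point of the segment between these two points. By Lemma~\ref{lem:zeta}~(iii), $\zeta$ takes values in $[2C_1a_j,4C_1a_j]$ on a ball of radius $cr_j$ around that point. For $y$ in this ball,
\[
\varphi_1(\zeta(y))\ge cL(r_j)^{\kappa-1},\qquad |\zeta_{xy}|^{p-2}\ge ca_j^{p-2},\qquad k(x,y)\ge cr_j^{-n-sp}.
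\]
Hence $g_{11}(x)\le(C+o(1)-cK)M(r_j)$, with $c$ and $C$ independent of $K$. We fix $K>C/c$. Then $g_{11}<0$ on $O_j$ for large $j$.

Finally, $g_{22}\le-S/2+C_KM(r_j)<0$ on $O_j$ for large $j$, since $S\ge ca_jM(r_j)$ there. All other entries of $g$ vanish.
\end{proof}

It remains to choose the parameters $\kappa$, $\Lambda$ and $b$.

\begin{theorem}\label{thm:counter}
Let $m\ge2$, $D=\emptyset$ and $sp^2\le n(p-1)(2-p)$.
\begin{enumerate}
\item[(i)] There are admissible diagonal data, belonging to $L^q$ for all $q<\infty$, such that the minimizer $u$ of $\G$ satisfies $\Exp u\notin L^\infty$.
\item[(ii)] If \eqref{eq:cond} fails, there are admissible diagonal data such that $\Exp u\notin L^{np/(n-sp)}$. In particular $\Exp u\notin W^{s,p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u$ from \eqref{eq:u} and $g$ from Lemma~\ref{lem:g}, and put
\[
f:=u+|\alpha g|^{p'-2}\alpha g,\qquad \vd:=\Exp f .
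\]
Then $f\in L^p$ and $J(f-u)=\alpha g$. So \eqref{eq:EL} holds, and $u$ minimizes $\G$. The field $f$ is bounded away from any neighborhood of the origin. As $r=|x|\to0$, Lemmas~\ref{lem:zeta} and~\ref{lem:g} give
\begin{equation}\label{eq:final}
\lmax(u(x))=(1+o(1))\,\Lambda\,(\gamma L(r))^\kappa,\qquad \lmax(f(x))\le\lmax(u(x))+CM(r)^{1/(p-1)} .
\end{equation}

(i) Choose $\kappa=p-1$ and $b=\Lambda=1$. By \eqref{eq:exponents} and \eqref{eq:M}, $M$ is bounded. Hence $\lmax(f)\le CL(r)^{p-1}=o(L(r))$, so $\vd\in L^q$ for all $q<\infty$, while $\lmax(u)\to\infty$.

(ii) Choose $\kappa=1$, and choose $\Lambda$ such that $n/p-s<\Lambda\gamma<n/p$. If $sp^2<n(p-1)(2-p)$, take $b=1$; then $M(r)\to0$. If $sp^2=n(p-1)(2-p)$ and $p>\sqrt2$, we can choose $b$ with
\[
\frac1p<b<\frac{p-1}{2-p},
\]
and then $M=L^{b(2-p)}$. In both cases $M^{1/(p-1)}=o(L)$. By \eqref{eq:final},
\[
|\vd(x)|\le r^{-\Lambda\gamma+o(1)},\qquad |\Exp u(x)|=r^{-\Lambda\gamma+o(1)} .
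\]
Thus $\vd\in L^p$ and $\Exp u\notin L^{np/(n-sp)}$. The last assertion is the Sobolev embedding \cite[Theorem 6.7]{DPV}.
\end{proof}

\begin{remark}[Affine-invariant metric]
The affine-invariant distance $|\Log(A^{-1/2}BA^{-1/2})|$ is at least $d(A,B)$, with equality for commuting matrices \cite[Section 6.1]{Bha}. In Theorem~\ref{thm:counter} both $f$ and $u$ are diagonal, and $u$ can be approximated by bounded diagonal fields. The infimum of \eqref{eq:F} for these data is therefore the same for both metrics. So Theorem~\ref{thm:main}~(iii) also holds with the affine-invariant metric in place of $d$.
\end{remark}

\section{Conclusion}

The condition $sp>n$ of \cite{FMS} for existence on the whole cone can be replaced by \eqref{eq:cond}. For denoising of admissible data with $m\ge2$ it cannot be weakened further. For $n=2$ and $p=1.1$ the threshold is $s=18/121\approx0.149$. The value $s=0.5$, used in \cite{FMS} for synthetic images, lies above it, so the bound $|\Log w|\le z$ is not needed for existence. The value $s=0.1$, used there for real data, lies below it. In that case there are admissible data for which the constrained minimizers diverge in $W^{s,p}$ as $z\to\infty$, since they form a minimizing sequence. This concerns the infinite dimensional problem with unbounded data, and it does not affect computations with a fixed $z$ or on a fixed grid.

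\end{document}
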